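# Affine-Invariant Integrated Rank-Weighted Depth: Optimal Rates and Dimension-Free Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-invariant integrated rank-weighted (AI-IRW) depth orders the points of $\mathbb R^d$ by averaging univariate depths over directions adapted to the covariance matrix. The concentration bound of Staerman, Mozharovskyi and Clémençon (2021) for its sample version involves an eigengap, the smallest eigenvalue, and Lipschitz constants that may be exponential in $d$. We show that none of these is needed. For $n$ sub-Gaussian observations and $m$ Monte Carlo directions, the error over the whole of $\mathbb R^d$ is of order $\sqrt{d/n}+\sqrt{d/m}$. The first term is the minimax rate, and the second cannot be improved for independent uniform directions. On any $N$ points, which may be the observations themselves, the sample depth has error of order $\sqrt{\log(2N)/n}+d/n$, and this is again sharp. The fluctuation term is thus dimension-free although the covariance matrix is estimated. Versions of both rates are proved under four moments only.

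## 1. Introduction

Statistical depth, which goes back to Tukey (1975), extends ranks and quantiles to multivariate data. Integrated depths (Cuevas and Fraiman, 2009), such as the integrated rank-weighted (IRW) depth of Ramsay, Durocher and Leblanc (2019), are among the easiest to compute, since they are averages over random directions. Staerman, Mozharovskyi and Clémençon (2021), SMC hereafter, made the IRW depth affine invariant by whitening the data. The directions then depend on the sample, which complicates the analysis. SMC handle this dependence through eigenvector perturbation and smoothness assumptions. They regard the resulting eigengap and Lipschitz factors as unavoidable, and leave optimality open.

This paper determines the rates for their estimator. The analysis rests on two properties valid for every distribution. First, the depth is a Lipschitz function of the scatter matrix, with a universal constant. Second, replacing the contribution of one observation to the sample covariance matrix by its expectation changes the depth by $O(1/n)$, with a mean change of only $O(d/n^2)$. The first property yields the optimal uniform rate. The second yields a faster rate on finite sets, which is the relevant one for ranking a sample or scoring anomalies.

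Section 2 recalls the AI-IRW depth and the existing bound. Section 3 studies the dependence on the scatter matrix. Section 4 states the upper and lower bounds and discusses related work, and Section 5 concludes. All proofs are in the Appendix.

## 2. Background and Motivations

Throughout, $d\ge2$, and $c,C$ are positive universal constants whose values may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The vector $U$ is uniform on $\mathbb S^{d-1}$. For a distribution $Q$ on $\mathbb R^d$ and a positive definite matrix $S$, set

$$F_Q(v,x)=Q\{y:\langle v,y-x\rangle\le0\},\qquad h_Q=\min\{F_Q,1-F_Q\},$$

$$D(x,Q,S)=\mathbb E\,h_Q(S^{-1/2}U,x),\qquad D_m(x,Q,S)=\frac1m\sum_{j=1}^m h_Q(S^{-1/2}U_j,x).$$

Here $U_1,\dots,U_m$ are i.i.d. copies of $U$, independent of everything else. Both functions take values in $[0,1/2]$.

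**Definition 2.1** (SMC). Let $X\sim P$ have mean $\mu$ and positive definite covariance matrix $\Sigma$. The AI-IRW depth of $x$ is $D_P(x)=D(x,P,\Sigma)$.

Let $X_1,\dots,X_n$ be i.i.d. with law $P$. Let $\widehat P$ be their empirical measure and $\widehat\Sigma=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. The sample depth and its Monte Carlo approximation are

$$\widehat D(x)=D(x,\widehat P,\widehat\Sigma),\qquad \widetilde D(x)=D_m(x,\widehat P,\widehat\Sigma).$$

If $\widehat\Sigma$ is singular, any positive definite matrix is used in its place. SMC take $\mu=0$ and do not center the sample. Our upper bounds cover that version too, by deleting the centering step from the proofs.

Theorem 4.5 of SMC assumes that $X$ is $\tau$ sub-Gaussian, and that $\Sigma$ has eigenvalues at least $\varepsilon$ with consecutive gaps at least $\gamma$. It also assumes that $F_P(u,x)$ is uniformly $L_R$-Lipschitz in $u\in\mathbb S^{d-1}$ and $L_p$-Lipschitz in $x$. For $\xi\in(0,\varepsilon)$ and a restricted range of $\delta$, it bounds $\sup_x|\widehat D(x)-D_P(x)|$, with probability $1-\delta$, by

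$$512L_R\tau^2\max\Big\{\frac1\xi,\frac{2\sqrt{2d}}\gamma\Big\}\max_{s=1,2}\Big(\frac{d+\log(2/\delta)}n\Big)^{1/s}+\sqrt{\frac8n\log\frac{12(2n)^{d+1}}{(d+1)!\,\delta}}.\tag{1}$$

Since $(d-1)\gamma\le\tau^2$, this is at least of order $L_Rd^2/\sqrt n$. The bound for $\widetilde D$ holds on a ball of radius $r$, with extra terms of order $\sqrt{d\log(rm)/m}+L_p/m$. These statements are those of the arXiv version; we have not compared them with the full text of the journal version (Clémençon et al., 2023).

**Remark 2.2** (The radial Lipschitz condition). Take unit vectors $u\ne v$ and $x=s(u-v)$ with $s\to\infty$. Then $F_P(u,x)\to1$ and $F_P(v,x)\to0$. So no distribution admits a single finite $L_R$ valid for all $u,v$ and all $x\in\mathbb R^d$. A guarantee over the whole space must therefore do without this condition.

## 3. Dependence on the Scatter Matrix - Definition and Properties

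The depth is unchanged when $S$ is multiplied by a scalar, which suggests the following classical distance.

**Definition 3.1** (Hilbert's projective metric). For positive definite $S$ and $T$,

$$\rho(S,T)=\log\frac{\lambda_{\max}(T^{-1}S)}{\lambda_{\min}(T^{-1}S)}.$$

Equivalently, $\rho(S,T)$ is the oscillation of $v\mapsto\log(v^\top Sv/v^\top Tv)$.

**Proposition 3.2.** *Let $Q$ be any distribution, $x\in\mathbb R^d$ and $\Psi(S)=D(x,Q,S)$.*

*(i) For all positive definite $S,T$, we have $|\Psi(S)-\Psi(T)|\le\rho(S,T)/(4\pi)$.*

*(ii) Let $Y$ be a random vector, put $\sigma_p=\sup_{\|u\|=1}\|\langle u,Y\rangle\|_p$, and suppose $\sigma_4<\infty$. Then $\xi=\Psi(I+YY^\top)-\Psi(I+\mathbb EYY^\top)$ satisfies*

$$|\mathbb E\xi|\le d\,\sigma_4^4,\qquad \|\xi-\mathbb E\xi\|_p\le2\sigma_{2p}^2\quad\text{for all }p\ge2.$$

Assertion (i) alone would bound $\xi$ in terms of $\|Y\|^2$, which is typically of order $d\sigma_2^2$. Assertion (ii) removes this factor $d$.

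The next result applies to any scatter estimator and needs no moment condition.

**Proposition 3.3.** *Let $\delta\in(0,1)$.*

*(i) For any distribution $P$ and any fixed positive definite $\Sigma$, with probability at least $1-\delta$, simultaneously for all positive definite $S$,*

$$\sup_{x\in\mathbb R^d}|D(x,\widehat P,S)-D(x,P,\Sigma)|\le\Big(\frac1{4\pi}+\frac12\sqrt{\frac dn}\Big)\rho(S,\Sigma)+\sqrt{\frac{\log(3/\delta)}n}.$$

*(ii) For any $Q$ and $S$, with probability at least $1-\delta$,*

$$\sup_{x\in\mathbb R^d}|D_m(x,Q,S)-D(x,Q,S)|\le C\sqrt{\frac{d+\log(1/\delta)}m}.$$

For $d\le n$, the depth thus inherits the rate in $\rho$ of any robust or structured scatter estimator, even one computed from the same sample, up to a dimension-free term.

## 4. Finite-Sample Analysis - Upper and Lower Bounds

Our hypotheses concern $Z=\Sigma^{-1/2}(X-\mu)$ and are therefore affine invariant.

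**Assumption 4.1** (Sub-Gaussian marginals). There is $\kappa\ge1$ such that $\|\langle u,Z\rangle\|_p\le\kappa\sqrt p$ for all $u\in\mathbb S^{d-1}$ and $p\ge2$.

**Assumption 4.2** (Bounded kurtosis). There is $K\ge1$ such that $\|\langle u,Z\rangle\|_4\le K$ for all $u\in\mathbb S^{d-1}$.

The hypotheses of SMC imply Assumption 4.1 with $\kappa^2\le C\tau^2/\varepsilon$. Every nondegenerate Gaussian law satisfies it with $\kappa=1$. In turn, it implies Assumption 4.2 with $K=2\kappa$. Both assumptions allow atoms.

Call a random point *admissible* if, for some fixed $j$, it is independent of $(X_i)_{i\ne j}$. Deterministic points, independent test points and the observations $X_j$ are all admissible.

**Theorem 4.3.** *Under Assumption 4.1, for all $n,m,N\ge1$ and $\delta\in(0,1)$, each of the following assertions holds with probability at least $1-\delta$.*

*(i)*
$$\sup_{x\in\mathbb R^d}|\widehat D(x)-D_P(x)|\le C\kappa^2\sqrt{\frac{d+\log(2/\delta)}n}.$$

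*(ii)*
$$\sup_{x\in\mathbb R^d}|\widetilde D(x)-D_P(x)|\le C\kappa^2\sqrt{\frac{d+\log(2/\delta)}n}+C\sqrt{\frac{d+\log(2/\delta)}m}.$$

*(iii) For any given admissible points $x_1,\dots,x_N$,*
$$\max_{l\le N}|\widehat D(x_l)-D_P(x_l)|\le C\kappa^2\sqrt{\frac{\log(2N/\delta)}n}+C\kappa^4\frac dn.$$
*The same bound holds for $\widetilde D$ after adding $C\sqrt{\log(2N/\delta)/m}$.*

In particular, all the depths $D_P(X_1),\dots,D_P(X_n)$ are estimated to within $O(\sqrt{\log n/n}+d/n)$. The dimension does not affect this rate until $d$ reaches $\sqrt{n\log n}$.

The rates persist under heavy tails.

**Theorem 4.4.** *Suppose only that Assumption 4.2 holds.*

*(i) For every admissible point $x$,*
$$\mathbb E|\widehat D(x)-D_P(x)|\le C\Big(\frac{K^2}{\sqrt n}+\frac{K^4d}n\Big).$$

*(ii) For each $\delta\in(0,1)$ there is a scatter estimator $\Sigma^*$ such that, with probability at least $1-\delta$,*
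$$\sup_{x\in\mathbb R^d}|D(x,\widehat P,\Sigma^*)-D_P(x)|\le CK^2\sqrt{\frac{d+\log(2/\delta)}n}.$$

Assertion (i) concerns the ordinary sample covariance matrix and does not require it to be consistent in operator norm. The estimator in (ii) is of median-of-means type, and we do not claim that it is efficiently computable.

For the lower bounds, let $\mathcal G$ be the set of laws $\mathcal N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq I$.

**Theorem 4.5.** *Let $n,m,N\ge1$.*

*(i) There is a set $A\subset\mathbb R^d$ of at most $N$ points such that, for every $\delta\in(0,1/8]$ and every estimator $D^*$,*
$$\sup_{P\in\mathcal G}\mathbb P\Big(\max_{x\in A}|D^*(x)-D_P(x)|\ge c\min\Big\{1,\sqrt{\frac{\min(d,\log N)+\log(1/\delta)}n}\Big\}\Big)\ge\delta.$$

*(ii) If $P=\mathcal N(0,I)$, $\|x\|=\sqrt d$ and $n\ge2d$, then $D_P(x)-\mathbb E\widehat D(x)\ge cd/n-C/\sqrt n$.*

*(iii) If $P=\mathcal N(0,I)$, then with probability at least $c$,*
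$$\sup_{x\in\mathbb R^d}|D_m(x,P,I)-D_P(x)|\ge c\min\{1,\sqrt{d/m}\}.$$

**On optimality.** Take $N\ge e^d$ in Theorem 4.5(i). For bounded $\kappa$ or $K$, it shows that Theorems 4.3(i) and 4.4(ii) are minimax optimal jointly in $n$, $d$ and $\delta$. Next let $n\ge2d$. By Theorems 4.3 and 4.5, the expected maximal error of $\widehat D$, in the worst case over $\mathcal G$ and over sets of $N$ points, has exact order

$$\sqrt{\frac{\min\{d,\log(2N)\}}n}+\frac dn.$$

The first term applies to every estimator, while the second is a bias of $\widehat D$. We do not claim that the powers of $\kappa$ and $K$ are optimal.

**Choosing $m$.** The term $L_p/m$ led SMC to suggest that $m$ should be exponential in $d$, although $m=100d$ worked well in their experiments. By Proposition 3.3(ii) and Theorem 4.5(iii), order $d/\eta^2$ directions are sufficient, and in general necessary, for a small uniform approximation error $\eta$. On the sample itself, order $\log(n)/\eta^2$ directions suffice.

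**Remark 4.6** (Related work). Sampling and approximation rates for the halfspace depth are given by Burr and Fabrizio (2017) and Nagy et al. (2020). Ramsay et al. (2022) treat the IRW depth through VC classes. When the law of the directions is fixed, the error of an integrated depth is bounded by an average of univariate Kolmogorov distances, as in Cuevas and Fraiman (2009). Gnettner et al. (2026) combine a univariate reduction with Sheppard's formula, which we also use, to get a dimension-free uniform rate for the spatial depth. These results involve no estimated whitening, and Theorem 4.5(i) rules out a dimension-free uniform rate for the AI-IRW depth.

The PAC-Bayesian treatment of data-dependent directions appears in Ohana et al. (2022) for sliced Wasserstein distances. The rate $n^{-1/2}+d/n$ is familiar for plug-in estimates of covariance functionals that are twice differentiable in operator norm (see Koltchinskii, 2017). We have no such dimension-free smoothness bound, and use Proposition 3.2(ii) in a Lindeberg replacement scheme instead. The construction of $\Sigma^*$ follows the median-of-means and VC method of Depersin (2020).

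## 5. Conclusion

The sample AI-IRW depth attains the minimax uniform rate $\sqrt{d/n}$ without any eigengap or smoothness condition. Its Monte Carlo approximation needs a number of directions only linear in $d$. On a finite set of points, the dimension enters the bound only through a term of order $d/n$. We leave open whether another estimator can remove this term when $d\gg\sqrt n$.

# Appendix

Appendix A collects known results, and Appendix B contains the proofs.

## A. Preliminary Results

### A.1 Gaussian Directions

Let $\nu_S=\mathcal N(0,S^{-1})$. Since $h_Q(\cdot,x)$ is invariant under positive scaling, $D(x,Q,S)=\int h_Q(v,x)\,\nu_S(dv)$.

Let $A$ be invertible. If $V\sim\nu_{ASA^\top}$, then $A^\top V\sim\nu_S$. Hence, if $Q'$ is the image of $Q$ under $y\mapsto Ay+b$,

$$D(Ax+b,Q',ASA^\top)=D(x,Q,S).\tag{2}$$

The distance $\rho$ is invariant under the same change of coordinates and under rescaling of either argument. It also satisfies

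$$\rho(S+yy^\top,S)=\log(1+y^\top S^{-1}y)\le\|y\|^2/\lambda_{\min}(S).\tag{3}$$

If $S$ has eigenvalues $\lambda_i$, then

$$\mathrm{KL}(\nu_S|\nu_I)=\tfrac12\sum_if(\lambda_i),\qquad f(\lambda)=\lambda^{-1}-1+\log\lambda.\tag{4}$$

We have $f(\lambda)\le(\lambda-1)^2/\lambda$ for all $\lambda>0$, and $f(\lambda)\le(\log\lambda)^2/2$ for $\lambda\ge1$.

### A.2 Empirical Processes, Sample Covariance and Testing

**Lemma A.1.**

*(a) (Massart, 1990.) The Kolmogorov distance between a distribution function and its empirical version from $n$ observations exceeds $s$ with probability at most $2e^{-2ns^2}$.*

*(b) (Vershynin, 2018, Theorem 8.3.23 and its proof.) For $m$ i.i.d. observations, a class of sets of VC dimension at most $V\ge1$ has Rademacher average at most $C\sqrt{V/m}$. By McDiarmid's inequality, its uniform deviation is therefore at most $C\sqrt{(V+t)/m}$ with probability at least $1-e^{-t}$.*

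*(c) (Goldberg and Jerrum, 1995.) A class of sets indexed by $v\in\mathbb R^d$ and defined by one polynomial inequality of degree at most $4$ in $v$ has VC dimension at most $Cd$.*

**Lemma A.2.** *Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$, let $S_n=n^{-1}\sum_iZ_iZ_i^\top$, and let $t\ge1$.*

*(a) Under Assumption 4.1, if $n\ge d+t$, then with probability at least $1-Ce^{-t}$,*
$$\|S_n-I\|_{\rm op}\le C\kappa^2\sqrt{(d+t)/n},\qquad n\|\bar Z\|^2+\|Z_n\|^2\le C\kappa^2(d+t).$$

*(b) Under Assumption 4.2, if $n\ge CK^4(d+t)$, then $S_n\succeq I/2$ with probability at least $1-2e^{-t}$.*

The first bound in (a) is Theorem 4.6.1 of Vershynin (2018). The second follows from a union bound over a $1/2$-net of the sphere, since $Z_n$ and $\sqrt n\bar Z$ have $C\kappa$ sub-Gaussian marginals. Part (b) follows from Theorem 1.1 of Oliveira (2016).

**Lemma A.3** (Bretagnolle–Huber and Fano; see Tsybakov, 2009, Chapter 2). *Any test between $Q_0$ and $Q_1$ has maximal error probability at least $\frac14e^{-\mathrm{KL}(Q_1|Q_0)}$. For any $Q_0$, any test among $Q_1,\dots,Q_J$ has maximal error probability at least $1-(\max_j\mathrm{KL}(Q_j|Q_0)+\log2)/\log J$.*

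## B. Technical Proofs of the Main Results

### B.1 Proof of Proposition 3.2

Let $G\sim\mathcal N(0,I)$ and $h=h_Q(\cdot,x)$.

#### B.1.1 Assertion (i)

By (2), we may take $T=I$. Put $A=S^{-1/2}$. For $z\ne0$, Sheppard's formula says that $\langle G,Az\rangle$ and $\langle G,z\rangle$ have opposite signs with probability $\angle(Az,z)/\pi$. Since $s\mapsto\min\{s,1-s\}$ is 1-Lipschitz,

$$|\Psi(S)-\Psi(I)|\le\mathbb E|F_Q(AG,x)-F_Q(G,x)|\le\frac1\pi\int_{y\ne x}\angle\big(A(y-x),y-x\big)\,Q(dy).$$

Let $L=\log A$. The spherical curve $u_s=A^sz/\|A^sz\|$, $s\in[0,1]$, has speed

$$\|Lu_s-\langle Lu_s,u_s\rangle u_s\|=\min_{a\in\mathbb R}\|(L-aI)u_s\|\le\frac{\lambda_{\max}(L)-\lambda_{\min}(L)}2=\frac{\rho(S,I)}4.$$

Thus $\angle(Az,z)\le\rho(S,I)/4$ for every $z\ne0$. ∎

#### B.1.2 Assertion (ii)

*Step 1: the gradient.* Differentiating the Gaussian density shows that the derivative of $\Psi$ at $I$ in a symmetric direction $B$ is $\operatorname{tr}(\Gamma B)$, where

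$$\Gamma=\tfrac12\mathbb E[h(G)(I-GG^\top)].$$

By (i), $|\operatorname{tr}(\Gamma B)|\le(\lambda_{\max}(B)-\lambda_{\min}(B))/(4\pi)\le\|B\|_{\rm op}/(2\pi)$. By duality, $\|\Gamma\|_*\le1/(2\pi)$. Diagonalizing $\Gamma$ then gives

$$\|Y^\top\Gamma Y\|_p\le\sigma_{2p}^2/(2\pi).\tag{5}$$

*Step 2: the deterministic update.* Let $B=\mathbb EYY^\top$. Let $p_s$ be the density of $\nu_{I+sB}$ and $\ell_s=\log p_s$. With dots denoting derivatives in $s\ge0$,

$$\frac{d^2}{ds^2}\Psi(I+sB)=\int h\,(\dot\ell_s^2+\ddot\ell_s)\,p_s,\qquad -\ddot\ell_s=\int\dot\ell_s^2p_s=\tfrac12\|(I+sB)^{-1}B\|_F^2\le\tfrac12\|B\|_F^2.$$

As $0\le h\le1/2$, the second derivative is a difference of two numbers in $[0,\|B\|_F^2/4]$. Therefore

$$|\Psi(I+B)-\Psi(I)-\operatorname{tr}(\Gamma B)|\le\|B\|_F^2/8\le d\sigma_4^4/8.\tag{6}$$

*Step 3: the rank-one update.* For $y\in\mathbb R^d$, set $w=y/\sqrt{1+\|y\|^2}$, so that $(I+yy^\top)^{-1}=I-ww^\top$. Define

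$$\Lambda_y(g)=\sqrt{1+\|y\|^2}\,e^{-\langle y,g\rangle^2/2},\qquad q_y(g)=\tfrac12\big(\|w\|^2-\langle w,g\rangle^2\big),\qquad e_y=\Lambda_y-1-q_y.$$

The function $\Lambda_y$ is the density of $\nu_{I+yy^\top}$ with respect to $\nu_I$. Hence

$$\Psi(I+yy^\top)-\Psi(I)=w^\top\Gamma w+r(y),\qquad r(y)=\mathbb E[h(G)e_y(G)].\tag{7}$$

Take a second point $y'$, with associated vector $w'$, and put $s=\langle w,w'\rangle^2$. Under $\nu_I$, the function $\Lambda_y$ has mean $1$ and $q_y$ has mean $0$. Gaussian integration gives

$$\mathbb E[\Lambda_y\Lambda_{y'}]=\Big(\frac{(1+\|y\|^2)(1+\|y'\|^2)}{\det(I+yy^\top+y'y'^\top)}\Big)^{1/2}=(1-s)^{-1/2},\qquad \mathbb E[\Lambda_yq_{y'}]=\mathbb E[q_yq_{y'}]=\frac s2.$$

Consequently,

$$k(y,y'):=\mathbb E[e_ye_{y'}]=(1-s)^{-1/2}-1-s/2.$$

The Taylor coefficients of $(1-s)^{-1/2}$ are positive and decreasing, so $0\le k\le s^2(1-s)^{-1/2}$. Moreover, $1-s\ge(1+\|y'\|^2)^{-1}$ and $s^2=\langle w,y'\rangle^4(1+\|y'\|^2)^{-2}$. This gives

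$$0\le k(y,y')\le\langle w,y'\rangle^4,\qquad\text{where }\|w\|\le\min\{1,\|y\|\}.\tag{8}$$

Let $Y'$ be an independent copy of $Y$, and let $a$ be a bounded measurable function. The Cauchy–Schwarz inequality in $L^2(\nu_I)$ yields

$$|\mathbb E[a(Y)r(Y)]|\le\tfrac12\big\|\mathbb E_Y[a(Y)e_Y]\big\|_{L^2(\nu_I)}=\tfrac12\big(\mathbb E[a(Y)a(Y')k(Y,Y')]\big)^{1/2}.\tag{9}$$

Fubini's theorem applies because $\|e_y\|_{L^2(\nu_I)}\le\|y\|^2$ by (8).

*Step 4: the mean.* We have $\mathbb E\|Y\|^4\le d^2\sigma_4^4$. Taking $a=1$ in (9) and using (8),

$$|\mathbb Er(Y)|\le\tfrac12\big(\sigma_4^4\,\mathbb E\|Y\|^4\big)^{1/2}\le d\sigma_4^4/2.$$

Also $|w^\top\Gamma w-y^\top\Gamma y|\le|y^\top\Gamma y|\,\|y\|^2$. At $y=Y$, the right side has expectation at most $d\sigma_4^4/(2\pi)$, by (5) and Cauchy–Schwarz. Since $\mathbb EY^\top\Gamma Y=\operatorname{tr}(\Gamma B)$, the linear terms in (6) and (7) cancel, and

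$$|\mathbb E\xi|\le\Big(\frac12+\frac1{2\pi}+\frac18\Big)d\sigma_4^4\le d\sigma_4^4.$$

*Step 5: the moments.* Let $p'=p/(p-1)$ and suppose $\|a(Y)\|_{p'}\le1$. Write $a,a',k$ for $|a(Y)|,|a(Y')|,k(Y,Y')$. Then

$$aa'k=(a^{p'}k^{p/2})^{1/p}\,(a'^{p'}k^{p/2})^{1/p}\,(a^{p'}a'^{p'})^{1-2/p}.$$

Hölder's inequality, the symmetry of $k$ and (8) give

$$\mathbb E[aa'k]\le\Big(\sup_y\mathbb E\,k(y,Y')^{p/2}\Big)^{2/p}\le\sigma_{2p}^4.$$

By (9) and duality, $\|r(Y)\|_p\le\sigma_{2p}^2/2$. With (5), (7) and $|w^\top\Gamma w|\le|y^\top\Gamma y|$, this gives $\|\Psi(I+YY^\top)-\Psi(I)\|_p\le\sigma_{2p}^2$. Centering costs at most a factor $2$. ∎

### B.2 Proof of Proposition 3.3

#### B.2.1 Assertion (i)

By (2), take $\Sigma=I$. Set

$$\Delta(v)=\sup_x|F_{\widehat P}(v,x)-F_P(v,x)|,\qquad W=\int e^{n\Delta(v)^2}\nu_I(dv)\ge1.$$

By Lemma A.1(a), $\mathbb EW\le1+\int_1^\infty2s^{-2}ds=3$. The Donsker–Varadhan inequality gives $n\int\Delta^2d\nu_S\le\mathrm{KL}(\nu_S|\nu_I)+\log W$. Hence, for every sample and every $S$,

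$$\sup_x|D(x,\widehat P,S)-D(x,P,S)|\le\int\Delta\,d\nu_S\le\sqrt{\frac{\mathrm{KL}(\nu_S|\nu_I)+\log W}n}.\tag{10}$$

Rescale $S$ so that $\lambda_{\min}(S)=1$. Then (4) gives $\mathrm{KL}(\nu_S|\nu_I)\le d\rho(S,I)^2/4$. By Markov's inequality, $W\le3/\delta$ with probability at least $1-\delta$. It remains to add the bound of Proposition 3.2(i) on $|D(x,P,S)-D(x,P,I)|$. ∎

#### B.2.2 Assertion (ii)

Let $V_j=S^{-1/2}U_j$, and let $\epsilon_j$ be independent random signs. By symmetrization and the contraction principle,

$$\mathbb E\sup_x|D_m-D|\le4\,\mathbb E\sup_x\Big|\frac1m\sum_j\epsilon_jF_Q(V_j,x)\Big|\le4\,\mathbb E\sup_{z\in\mathbb R^d}\Big|\frac1m\sum_j\epsilon_j\mathbb I\{\langle V_j,z\rangle\le0\}\Big|.$$

The second inequality holds because $F_Q(\cdot,x)$ is a $Q$-average of these indicators, with $z=y-x$. By Lemma A.1, the right side is at most $C\sqrt{d/m}$. Changing one $U_j$ changes $\sup_x|D_m-D|$ by at most $1/(2m)$, so McDiarmid's inequality concludes. ∎

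### B.3 Proof of Theorem 4.3

By (2), assume $\mu=0$ and $\Sigma=I$, so that $X_i=Z_i$. We prove the bounds with failure probability $Ce^{-t}$ for an arbitrary $t\ge1$. The theorem follows by taking $t=\log(C/\delta)$ in (i) and (ii), and $t=\log(CN/\delta)$ with a union bound in (iii).

Since depths lie in $[0,1/2]$, the bounds are trivial unless $n\ge C_0\kappa^4(d+t)$, where $C_0$ is a large universal constant. We assume this.

#### B.3.1 Assertions (i) and (ii)

We have $\widehat\Sigma=S_n-\bar Z\bar Z^\top$. On the event of Lemma A.2(a),

$$a:=\|\widehat\Sigma-I\|_{\rm op}\le C\kappa^2\sqrt{(d+t)/n}\le1/2.$$

Hence $\rho(\widehat\Sigma,I)\le\log\frac{1+a}{1-a}\le4a$, and Proposition 3.3(i) gives (i). Applying Proposition 3.3(ii) conditionally on the sample gives (ii). ∎

#### B.3.2 A Replacement Lemma

**Lemma B.1.** *Suppose that Assumption 4.2 holds, $t\ge1$ and $n\ge CK^4(d+t)$. There are an event $\mathcal E_n$ of probability at least $1-2e^{-t}$ and variables $M_n(x)$, all determined by $Z_1,\dots,Z_n$, with the following properties.*

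*(a) On $\mathcal E_n$, we have $S_n\succeq I/4$ and, for all $x$,*
$$|D(x,P,S_n)-D(x,P,I)|\le|M_n(x)|+16K^4d/n.$$

*(b) For each $x$, $\mathbb EM_n(x)^2\le64K^4/n$.*

*(c) Under Assumption 4.1, $\mathbb P\big(|M_n(x)|>C\kappa^2\sqrt{t/n}\big)\le2e^{-t}$ for each $x$.*

*Proof.* Write $\Psi=D(x,P,\cdot)$, and for $1\le k\le n$ set

$$T_k=\frac1n\sum_{i<k}Z_iZ_i^\top+\Big(1-\frac kn\Big)I.$$

Define $\xi_k=\Psi(T_k+Z_kZ_k^\top/n)-\Psi(T_k+I/n)$ if $T_k\succeq I/4$, and $\xi_k=0$ otherwise.

Let $n_0=\lfloor3n/4\rfloor\ge n/2$ and $\mathcal E_n=\{S_{n_0}\succeq I/2\}$. This event has the stated probability by Lemma A.2(b). For $k\le n_0$, we always have $T_k\succeq I/4$. On $\mathcal E_n$, both $S_n$ and the $T_k$ with $k>n_0$ dominate $(n_0/n)S_{n_0}\succeq I/4$. Furthermore,

$$T_1+I/n=I,\qquad T_k+Z_kZ_k^\top/n=T_{k+1}+I/n\quad(k<n),\qquad T_n+Z_nZ_n^\top/n=S_n.$$

The sum therefore telescopes on $\mathcal E_n$, giving $\sum_k\xi_k=\Psi(S_n)-\Psi(I)$.

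Let $\mathbb E_k$ denote expectation given $Z_1,\dots,Z_{k-1}$, which determine $T_k$. Suppose $T_k\succeq I/4$. By (2), the map $S\mapsto\Psi(T_k^{1/2}ST_k^{1/2})$ has the form $D(x',Q,S)$. So Proposition 3.2(ii) applies conditionally, with $Y=T_k^{-1/2}Z_k/\sqrt n$. Here $\mathbb E_kYY^\top=T_k^{-1}/n$ and $\sigma_4\le2K/\sqrt n$. We obtain

$$|\mathbb E_k\xi_k|\le16K^4d/n^2,\qquad \mathbb E_k(\xi_k-\mathbb E_k\xi_k)^2\le64K^4/n^2.$$

These bounds are trivial when $T_k\not\succeq I/4$. Thus the martingale sum $M_n(x)=\sum_k(\xi_k-\mathbb E_k\xi_k)$ satisfies (a) and (b).

Under Assumption 4.1, $\sigma_{2p}^2\le8\kappa^2p/n$. Each martingale increment then has conditional $L^p$ norm at most $16\kappa^2p/n$ for all $p\ge2$. Expanding the exponential gives

$$\mathbb E_ke^{\lambda(\xi_k-\mathbb E_k\xi_k)}\le e^{C\lambda^2\kappa^4/n^2}\qquad\text{for }|\lambda|\le cn/\kappa^2.$$

Iterate this bound and apply Markov's inequality with $\lambda=\pm c\sqrt{nt}/\kappa^2$, which is allowed since $t\le n$. This proves (c). ∎

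#### B.3.3 Assertion (iii)

Let $x$ be admissible. After relabeling, it is independent of $Z_1,\dots,Z_{n-1}$. Apply Lemma B.1 to these $n-1$ observations, and work on the event

$$\mathcal A=\mathcal E_{n-1}\cap\{\|\bar Z\|^2\le1/16\}.$$

On $\mathcal A$ we have $S_{n-1}\succeq I/4$, $S_n\succeq I/8$ and $\widehat\Sigma\succeq I/16$. By (3) and (4),

$$\rho(\widehat\Sigma,S_n)\le16\|\bar Z\|^2,\qquad \mathrm{KL}(\nu_{S_n}|\nu_I)\le4\|S_n-I\|_F^2,\qquad \rho(S_n,S_{n-1})\le8\|Z_n\|^2/n.$$

Now change the arguments of $D(x,\cdot,\cdot)$ in four steps:

$$(\widehat P,\widehat\Sigma)\to(\widehat P,S_n)\to(P,S_n)\to(P,S_{n-1})\to(P,I).$$

Use Proposition 3.2(i) for the first and third steps, (10) for the second, and Lemma B.1(a) for the last. On $\mathcal A$, this gives

$$|\widehat D(x)-D_P(x)|\le|M_{n-1}(x)|+\sqrt{\frac{\log W}n}+C\Big(\|\bar Z\|^2+\frac{\|Z_n\|^2}n+\frac{\|S_n-I\|_F}{\sqrt n}+\frac{K^4d}n\Big).\tag{11}$$

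Only Assumption 4.2 has been used to derive (11).

Take $K=2\kappa$. By Lemma A.2(a) and the inequality $\|\cdot\|_F\le\sqrt d\|\cdot\|_{\rm op}$, with probability at least $1-Ce^{-t}$ the event $\mathcal A$ holds and the first three terms in parentheses are at most $C\kappa^2(d+t)/n$. Next, $\log W\le t+\log3$ with probability at least $1-e^{-t}$. Finally, Lemma B.1(c) applies conditionally on $x$. Since $t\le n$, we conclude that

$$|\widehat D(x)-D_P(x)|\le C\kappa^2\sqrt{t/n}+C\kappa^4d/n$$

with probability at least $1-Ce^{-t}$. For $\widetilde D$, add Hoeffding's inequality, applied conditionally on the sample and on $x$. ∎

### B.4 Proof of Theorem 4.4

#### B.4.1 Assertion (i)

We may assume $\mu=0$, $\Sigma=I$ and $n\ge C_0K^4d$. Use (11), with $t=cn/K^4$ in Lemma B.1. We have

$$\mathbb E\|\bar Z\|^2=\frac{\mathbb E\|Z_n\|^2}n=\frac dn,\qquad \mathbb E\|S_n-I\|_F^2\le\frac{\mathbb E\|Z\|^4}n\le\frac{K^4d^2}n,\qquad \mathbb E\log W\le\log3.$$

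Together with Lemma B.1(b), these bound the expectation of the right side of (11) by $C(K^2/\sqrt n+K^4d/n)$. The complement of $\mathcal A$ contributes at most $\mathbb P(\mathcal A^c)\le2e^{-t}+16d/n\le CK^4d/n$. ∎

#### B.4.2 Assertion (ii)

Put $t=\log(6/\delta)$. We may assume $n\ge C_0K^4(d+t)$. The vectors $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$ are i.i.d. and centered. They have covariance $\Sigma$ and satisfy $\mathbb E\langle v,Y_i\rangle^4\le2K^4(v^\top\Sigma v)^2$.

Form $J=\lceil C_1(d+t)\rceil$ disjoint blocks of size $b=\lfloor n/(2J)\rfloor$. Let $q(v)$ be a median of the block averages of $\langle v,Y_i\rangle^2$, and set

$$L(S)=\sup_{v\ne0}\big|\log\big(v^\top Sv/q(v)\big)\big|.$$

In a fixed enumeration of the rational positive definite matrices, let $\Sigma^*$ be the first with $L(\Sigma^*)\le\inf L+1/n$. If $L\equiv\infty$, take $\Sigma^*=I$.

Let $\eta=4K^2/\sqrt b$. This is at most $1/2$ when $C_0$ is large relative to $C_1$. Call a block *bad for $v$* if its average differs from $v^\top\Sigma v$ by more than $\eta\,v^\top\Sigma v$. By Chebyshev's inequality, this has probability at most $1/8$.

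After squaring, the condition of being bad is a polynomial inequality of degree $4$ in $v$. So, for $C_1$ large, Lemma A.1(b,c) shows that with probability at least $1-e^{-t}$, every $v$ has at most $3J/8$ bad blocks. On that event $L(\Sigma)\le2\eta$, and

$$\rho(\Sigma^*,\Sigma)\le2L(\Sigma^*)+2L(\Sigma)\le8\eta+2/n\le CK^2\sqrt{(d+t)/n}.$$

Proposition 3.3(i) concludes. ∎

### B.5 Proof of Theorem 4.5

Let $\Phi$ be the standard normal distribution function. For a unit vector $\theta$, put $\zeta=\sqrt d\,|\langle U,\theta\rangle|$ and $\varphi(r)=\mathbb E\Phi(-r\zeta)$. For $P=\mathcal N(0,\Sigma)$, (2) gives

$$D_P(x)=\varphi\big(\|\Sigma^{-1/2}x\|/\sqrt d\big).$$

We have $\mathbb E\zeta^2=1$, and the even moments of $\zeta$ are at most those of a standard normal variable. The Paley–Zygmund and Markov inequalities give $\mathbb P(1/2\le\zeta^2\le25)\ge1/12-1/25$. Hence

$$-\varphi'(r)=\mathbb E[\zeta\Phi'(r\zeta)]\ge c\qquad\text{for }r\in[1,2].\tag{12}$$

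#### B.5.1 Assertion (i)

Let $J=\min\{N,\lfloor e^{d/32}\rfloor\}$. There are unit vectors $\theta_1,\dots,\theta_J$ with $|\langle\theta_j,\theta_l\rangle|\le1/2$ for $j\ne l$. Indeed, independent normalized sign vectors violate this with probability at most $J^2e^{-d/8}<1$.

Put $x_j=\sqrt d\,\theta_j$ and $A=\{x_1,\dots,x_J\}$. For $\eta\in(0,1]$, let $P_0=\nu_I$ and $P_j=\nu_{I+\eta\theta_j\theta_j^\top}$. These laws belong to $\mathcal G$, and (4) gives $\mathrm{KL}(P_j^{\otimes n}|P_0^{\otimes n})\le n\eta^2/4$. For $j\ge1$ and $l\in\{0,\dots,J\}\setminus\{j\}$, (12) gives

$$D_{P_l}(x_j)-D_{P_j}(x_j)\ge\varphi\big(\sqrt{1+\eta/4}\big)-\varphi\big(\sqrt{1+\eta}\big)\ge c\eta.$$

So an estimate with error less than $c\eta/2$ on $A$ identifies the law. We apply Lemma A.3 twice.

First take $\eta^2=\min\{1,\log(1/\delta)/n\}$. Testing $P_0$ against $P_1$ then has error probability at least $\delta^{1/4}/4\ge\delta$. If $J<16$, then $\min(d,\log N)\le C$ and this bound suffices.

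If $J\ge16$, take also $\eta^2=\min\{1,(\log J)/n\}$. Testing among $P_1,\dots,P_J$ then has error probability at least $1/2$, and $\log J\ge c\min(d,\log N)$. The larger of the two bounds gives the claim. ∎

#### B.5.2 Assertion (ii)

We use the inequality

$$\sup_{z\in\mathbb R}|\Phi(sz)-\Phi(z)|\le|s-1|\qquad(s\ge0).\tag{13}$$

For $s\ge1/2$, it follows from $\sup_z|z\Phi'(z)|\le1/4$. For $s<1/2$, the left side is at most $1/2$.

Fix $u\in\mathbb S^{d-1}$ and let $a_i=\langle u,\widehat\Sigma^{-1/2}(X_i-\bar X)\rangle$. Then $\sum_ia_i=0$ and $\sum_ia_i^2=n$. Multiply the $n\times d$ data matrix on the left by an orthogonal matrix $O$ fixing $(1,\dots,1)$. This preserves the law of the data, leaves $\bar X$ and $\widehat\Sigma$ unchanged, and sends $a$ to $Oa$.

Hence $a$ has the law of $((g_i-\bar g)/s)_{i\le n}$, where the $g_i$ are i.i.d. standard normal and $s^2=n^{-1}\sum_i(g_i-\bar g)^2$. By Lemma A.1(a) and (13), the empirical distribution function $H_u$ of the $a_i$ satisfies

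$$\mathbb E\sup_z|H_u(z)-\Phi(z)|\le C/\sqrt n+\mathbb E|\bar g|+\mathbb E|s-1|\le C/\sqrt n.$$

Now $F_{\widehat P}(\widehat\Sigma^{-1/2}u,x)=H_u(\langle u,\widehat\Sigma^{-1/2}(x-\bar X)\rangle)$. Integrating over $u$ gives

$$\mathbb E|\widehat D(x)-\varphi(R)|\le C/\sqrt n,\qquad R=\|\widehat\Sigma^{-1/2}(x-\bar X)\|/\sqrt d.$$

The matrix $n\widehat\Sigma$ is Wishart with $n-1$ degrees of freedom and is independent of $\bar X$. The classical identity behind Hotelling's statistic therefore gives $R=r_0\alpha/\beta$, where

$$r_0=(1-d/n)^{-1/2},\qquad \alpha=\|x-\bar X\|/\sqrt d,\qquad (n-d)\beta^2\sim\chi^2_{n-d}.$$

Two applications of (13) give $\mathbb E|\varphi(R)-\varphi(r_0)|\le\mathbb E|\alpha-1|+\mathbb E|\beta-1|\le3/\sqrt n$. Finally, $1+d/(2n)\le r_0\le\sqrt2$, so (12) yields $D_P(x)-\varphi(r_0)=\varphi(1)-\varphi(r_0)\ge cd/n$. ∎

#### B.5.3 Assertion (iii)

We use the second moment method for a mixture of tilted measures. For $\theta\in\mathbb S^{d-1}$, set

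$$\psi_\theta(u)=\Phi\big(-\sqrt d\,|\langle u,\theta\rangle|\big)-\varphi(1),\qquad \bar\psi_\theta=\frac1m\sum_j\psi_\theta(U_j).$$

Then $\bar\psi_\theta$ is the Monte Carlo error at $\sqrt d\,\theta$. The variance $v_d=\mathbb E\psi_\theta(U)^2$ is at most $1/16$. It is positive for each $d\ge2$ and tends to $1/48$ as $d\to\infty$, so $v_d\ge c$.

The function $\psi_\theta$ is even and centered. Its expansion in spherical harmonics gives

$$\mathbb E[\psi_\theta(U)\psi_{\theta'}(U)]=\sum_{k\ge2}b_kp_k(\langle\theta,\theta'\rangle),\qquad b_k\ge0,\quad\sum_kb_k=v_d,$$

where $p_k$ is the Gegenbauer polynomial normalized by $p_k(1)=1$.

For $d\ge3$, Laplace's formula reads $p_k(s)=\mathbb E(s+i\sqrt{1-s^2}\,\omega)^k$, where $\omega$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The complex number in parentheses has modulus at most $1$, so $|p_k(s)|\le s^2+1/(d-1)$ for $k\ge2$. For $d=2$ the same bound holds because $|p_k|\le1$.

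Let $\eta^2=\min\{1,d/m\}$ and $\mathcal L=\mathbb E_\theta\prod_j(1+\eta\psi_\theta(U_j))$, with $\theta$ uniform on the sphere. Then

$$\mathbb E\mathcal L^2=\mathbb E_{\theta,\theta'}\big(1+\eta^2\,\mathbb E[\psi_\theta\psi_{\theta'}]\big)^m\le\mathbb E\exp\Big(\frac{\zeta^2}{16}+\frac d{16(d-1)}\Big)\le2.$$

Suppose the $U_j$ are drawn with density $1+\eta\psi_\theta$. Then $\bar\psi_\theta$ has mean $\eta v_d$ and variance at most $1/(16m)$. Since $m\eta^2\ge1$, Cantelli's inequality shows that $\bar\psi_\theta\ge\eta v_d/2$ with probability at least some universal $c_1>0$.

Averaging over $\theta$, the event $\mathcal B=\{\sup_\theta\bar\psi_\theta\ge\eta v_d/2\}$ satisfies $\mathbb E[\mathcal L\,\mathbb I_{\mathcal B}]\ge c_1$. By Cauchy–Schwarz, $\mathbb P(\mathcal B)\ge c_1^2/2$. ∎
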